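\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{geometry}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\ITT}{ITT}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Sharp Bounds in Broken Randomized Experiments with Monotone Histories, and Their Sample Complexity up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In experiments with non-compliance, truncation-by-death and missingness, the average effect among compliers who would survive under either treatment is usually identified by principal ignorability, or bounded by trimming one period at a time. We study what can be learned when survival or employment is followed for $T$ periods. We assume the usual instrumental variable conditions, a bounded outcome, records missing at random given assignment and treatment, and monotonicity of the whole history for all but a share $\eta$ of compliers. We characterize the sharp bounds and give confidence limits that are valid in finite samples. The bounds can exclude the value implied by principal ignorability. Our main theorem shows that death and unemployment, which principal stratification treats alike, are very different statistical problems. Suppose that $\eta\le1/4$, and that the assignment, compliance and response probabilities and the guaranteed share of survived compliers are bounded below. The worst-case sample size needed to estimate a sharp bound within a small $\epsilon$ is of order $\epsilon^{-2}$ for death, whatever $T$ is. For at most $k$ employment spells it is $T^{6k-3}\epsilon^{-2}$, up to powers of $\log T$. For unrestricted histories it is $8^T\epsilon^{-2}$, up to powers of $T$, although there are only $2^T$ histories.
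\end{abstract}

\section{Introduction}

\subsection{Broken randomized experiments with repeated follow-up}

Randomization makes two arms comparable at baseline, but much can go wrong afterwards. Some participants do not take the assigned treatment, some have no outcome to be measured, and some have an outcome that goes unrecorded. \citet{liu} study these three complications together. Their target is the principal average causal effect (PACE) among survived compliers, the people who follow their assignment and whose outcome would exist under either treatment. They identify it under principal ignorability, which says that a complier's survival under one treatment does not predict the mean outcome under the other. They acknowledge that this assumption is difficult to defend, and they ask how informative bounds can be without it.

We take up this question with information that such experiments already collect. Survival status is recorded in many periods, so each participant has a \emph{history}, the set of periods in which he or she is alive or employed. Three families of histories are of particular interest.
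\begin{enumerate}
\item Death. A participant who leaves never returns.
\item At most $k$ spells. A participant enters and leaves employment a limited number of times.
\item Unrestricted histories. Any pattern can occur.
\end{enumerate}

\begin{example}[Quality of life]
A trial measures quality of life at six months and follows mortality for five years. If the treatment shortens nobody's life, every long-term survivor under control would also be one under treatment. This limits how many of the treated long-term survivors can owe their six-month survival to the treatment.
\end{example}

\begin{example}[Job training]
The Job Corps study follows employment for four years. Earnings are defined only while a person works, so unemployment is analyzed as death. Signing the individual effect on employment in every period restricts the two potential histories jointly. An analysis of one period leaves most of this restriction unused.
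\end{example}

Two questions follow. What do the histories identify? How many participants are needed to learn it?

\subsection{Principal stratification and bounds}

Principal stratification \citep{fr} compares outcomes within groups defined by joint potential values of post-treatment variables. In a single period, the effect among always-survivors is bounded by trimming \citep{hm,zr,imai,lee}. \citet{cf} extend trimming to non-compliance, and \citet{chl} give sensitivity bounds between principal ignorability and the worst case. \citet{skk} obtain efficient estimators of sharp bounds with baseline covariates under regularity conditions, and allow a capped share of violations of single-period monotonicity.

Longitudinal analyses often assume monotonicity at every time; see, for example, \citet{barn}. The idea that survival at other times sharpens the bounds is due to \citet{ys} and \citet{yd}, the closest precedents of our identification results. They treat death, use assumptions that rank mean outcomes across strata, and compute the bounds by linear programming. The second paper also replaces monotonicity by a copula model.

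Sharp bounds can often be written as optimal transport values \citep{ober}. Feasible dual solutions then give valid one-sided inference \citep{jls,vor}. Validity alone does not say how close a confidence limit comes to the sharp bound. In \citet{vor}, for example, this distance depends on a regularization bias. To our knowledge, the best possible distance has not been determined for survival or employment histories.

\subsection{Contribution and the article structure}

We work under Assumptions \ref{a1}--\ref{a5} below, with an outcome in $[0,1]$. The last assumption allows a share $\eta$ of compliers to violate monotonicity of the history. Nothing is assumed about how outcomes differ between strata. We characterize the sharp bounds for every family of histories, give a closed form for death when $\eta=0$, and construct finite-sample confidence limits.

The main result, Theorem \ref{t4}, shows that these limits approach the sharp bounds at the best possible worst-case rate in all three families, up to the factors in Table \ref{tab}. It requires $\eta\le1/4$ and the positivity conditions of Section \ref{s4}. For death, additional follow-up sharpens the bounds at no cost in rate. For employment, estimating one sharp bound can take far more observations than estimating the entire distribution of histories in total variation.

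\begin{table}[ht]
\centering
\caption{Worst-case sample size for estimating a sharp bound within a small $\epsilon$, under the conditions of Theorem \ref{t4} with $\kappa=0$ and fixed $k$}\label{tab}
\begin{tabular}{llll}
\toprule
Family & Number of histories & Sample size & Exact up to\\
\midrule
Death & $T+1$ & $\epsilon^{-2}$ & constants\\
At most $k$ spells & order $T^{2k}$ & $T^{6k-3}\epsilon^{-2}$ & powers of $\log T$\\
Unrestricted & $2^T$ & $8^T\epsilon^{-2}$ & powers of $T$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{s2} gives the framework and the sharp bounds. Section \ref{s3} treats inference, and Section \ref{s4} states the minimax rates. Section \ref{s5} contains illustrations, and Section \ref{s6} discusses limitations. The proofs are in the Appendix.

\section{Framework, estimand and identification}\label{s2}

\subsection{Notations and assumptions}

Write $Z\in\{0,1\}$ for the assignment and $D(z)\in\{0,1\}$ for the treatment taken under assignment $z$. The potential history $H(d)\subseteq\{1,\dots,T\}$ belongs to a known family $\cH$. The family $\cH_{\rm death}$ consists of the initial segments $\{1,\dots,u\}$, $0\le u\le T$. The family $\cH_k$ consists of the unions of at most $k$ intervals, and $\cH_{\rm all}$ of all subsets.

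Fix the period $t$ in which the outcome is measured. Put $s(h)=1(t\in h)$ and $S(d)=s\{H(d)\}$, and suppose that $s$ takes both values on $\cH$. The outcome $Y(d)\in[0,1]$ is defined when $S(d)=1$. Otherwise we write $Y(d)=0$, a placeholder that never enters the estimand. The potential record is $V(d)=(H(d),Y(d))$. For $n$ independent and identically distributed individuals we observe $Z$, $D$, a response indicator $\Delta$, and the record $V=(H,Y)$ if $\Delta=1$. Let $c$ denote the compliers, $\{D(1)>D(0)\}$, and $p_c$ their share.

\begin{assumption}[Consistency and exclusion]\label{a1}
$D=D(Z)$ and $V=V(D)$.
\end{assumption}
\begin{assumption}[Randomization]\label{a2}
$Z\indep(D(0),D(1),V(0),V(1))$ and $0<P(Z=1)<1$.
\end{assumption}
\begin{assumption}[Monotonicity on compliance]\label{a3}
$D(1)\ge D(0)$ and $p_c>0$.
\end{assumption}
\begin{assumption}[Missingness at random]\label{a4}
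$\Delta\indep V\mid(Z,D)$ and $P(\Delta=1\mid Z,D)>0$.
\end{assumption}
\begin{assumption}[Monotonicity on histories, up to $\eta$]\label{a5}
$P\{H(0)\not\subseteq H(1)\mid c\}\le\eta$ for a given $\eta\in[0,1]$.
\end{assumption}

With $\eta=0$, Assumption \ref{a5} is the usual survival monotonicity in every period. With $\eta=1$ it is vacuous. A period other than $t$ in which treatment is believed to lower employment can be recoded by its complement, and a period about which nothing is believed can be dropped. Theorems \ref{t1} and \ref{t3} hold for every $\cH$, so they cover such recodings. The estimand is the PACE,
\[
\tau=E\{Y(1)-Y(0)\mid c,\ S(0)=S(1)=1\}.
\]

\subsection{Sharp bounds on the PACE}

Let $P_d$ be the law of $V(d)$ among compliers, and write $P_df$ for the integral of $f$. Always-takers and never-takers cancel between the arms, so, as in \citet{ir} and \citet{abadie},
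\begin{equation}\label{e1}
\begin{aligned}
p_cP_1f&=E\{Df(V)\mid Z=1\}-E\{Df(V)\mid Z=0\},\\
p_cP_0f&=E\{(1-D)f(V)\mid Z=0\}-E\{(1-D)f(V)\mid Z=1\}.
\end{aligned}
\end{equation}
The right-hand sides are identified by Assumption \ref{a4}.

What remains unknown is the coupling $\pi$ of $P_0$ and $P_1$, that is, the joint law of the two records $(h_0,y_0)$ and $(h_1,y_1)$. Write $s_d=s(h_d)$. Let $\Pi(\eta)$ be the set of couplings with $\pi(h_0\not\subseteq h_1)\le\eta$, and let $\eta_{\min}$ be the smallest $\eta$ for which this set is nonempty. With $q_d=P_d(t\in H)$, every $\pi\in\Pi(\eta)$ satisfies
\[
E_\pi(s_0s_1)\ge\sigma_\eta:=\max(q_0-\eta,\ q_0+q_1-1).
\]
We call $\sigma_\eta$ the guaranteed share of survived compliers and suppose it is positive. Let $L=L(\eta)$ and $U=U(\eta)$ be the minimum and maximum over $\Pi(\eta)$ of
\[
\tau(\pi)=E_\pi\{s_0s_1(y_1-y_0)\}/E_\pi(s_0s_1).
\]
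Replacing $Y$ by $1-Y$ among survivors turns $U$ into $-L$, so we state most results for $L$.

Two numbers describe the family $\cH$. Its \emph{width} $W$ is the least number of chains under inclusion that partition it. Its \emph{separation number} $J$ is the least size of a collection $\mathcal J$ of sets with the following property: whenever $h_0\subseteq h_1$ are in $\cH$ and $t\in h_1\setminus h_0$, some $h^*\in\mathcal J$ satisfies $h_0\subseteq h^*\subseteq h_1$. For death, $W=J=1$, with $h^*=\{1,\dots,t-1\}$.

We now express $L$ through intention-to-treat effects. Take $\lambda\ge0$ and functions $A_0,A_1,B_0,B_1$ on $\cH$ that are bounded in absolute value by $2\lambda+5$, are nonincreasing under inclusion on each of $\{s=0\}$ and $\{s=1\}$, and satisfy
\begin{equation}\label{e2}
A_{s(h_0)}(h_1)-B_{s(h_1)}(h_0)\le\lambda\,1(h_0\not\subseteq h_1)\qquad(h_0,h_1\in\cH).
\end{equation}
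For $a\in[-1,1]$, put
\begin{equation}\label{e3}
\psi(h,y)=\min\{A_0(h),A_1(h)+y\},\quad
\phi(h,y)=\max\{B_0(h),B_1(h)+y+as(h)\}.
\end{equation}
We call the transformed outcome
\[
g=D\{\psi(V)-\lambda\eta\}+(1-D)\phi(V)
\]
a \emph{certificate for $a$ with multiplier $\lambda$}, and write $\ITT(g)=E(g\mid Z=1)-E(g\mid Z=0)$. Finally, let
\[
G(a,\eta)=\min_{\pi\in\Pi(\eta)}E_\pi\{s_0s_1(y_1-y_0-a)\},\qquad
\Lambda=\min\Big\{J+3,\ \frac{2}{\eta-\eta_{\min}}\Big\},
\]
with $2/0=\infty$.

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a5} hold and $\sigma_\eta>0$.
\begin{enumerate}
\item[(i)] The sharp identified set of $\tau$ is $[L,U]$.
\item[(ii)] For $a\in[-1,1]$, the supremum of $\ITT(g)$ over certificates for $a$ equals $p_cG(a,\eta)$. It is nonnegative if and only if $a\le L$. It is unchanged if only multipliers $\lambda\le\Lambda$ are allowed.
\item[(iii)] If $\eta'\ge\eta$ and $\sigma_{\eta'}>0$, then $0\le L(\eta)-L(\eta')\le(J+3)(\eta'-\eta)/\sigma_{\eta'}$.
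\end{enumerate}
\end{theorem}

Linearizing a ratio, dualizing a coupling problem and pricing violations by a multiplier are established devices \citep{dink,jls,skk}. The new ingredient is the bound $\lambda\le J+3$. It holds for every distribution, including those on the boundary $\eta=\eta_{\min}$.

For death, the optimization can be solved explicitly. Let $|H|$ be the number of periods survived and $\mu_0=P_0Y/q_0$.

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a5} hold with $\cH=\cH_{\rm death}$ and $\eta=0$, and that $q_0>0$. Then
\begin{align*}
L&=\frac1{q_0}\int_0^1\max_{t\le u\le T+1}\big\{P_0(|H|\ge u)-P_1(|H|\ge u,\,Y\le y)\big\}\,dy-\mu_0,\\
U&=1-\frac1{q_0}\int_0^1\max_{t\le u\le T+1}\big\{P_0(|H|\ge u)-P_1(|H|\ge u,\,Y>y)\big\}\,dy-\mu_0.
\end{align*}
\end{theorem}

\begin{remark}
The term $u=T+1$ is zero. Keeping only $u=t$ and $u=T+1$ gives the single-period trimming bounds for compliers. The other terms are the contribution of later follow-up.
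\end{remark}

\begin{remark}\label{r2}
Let $\eta=0$, for any $\cH$. Every complier who survives under control is then a survived complier. The principal ignorability assumption of \citet{liu} becomes equivalent to $\tau=\tau_{\rm PI}$, where $\tau_{\rm PI}=P_1Y/q_1-P_0Y/q_0$. By Theorem \ref{t1}(i), it is compatible with Assumptions \ref{a1}--\ref{a5} and the observed law exactly when $L\le\tau_{\rm PI}\le U$. The trimming bounds always contain $\tau_{\rm PI}$, but the sharp bounds need not (Section \ref{s5}).
\end{remark}

\section{Estimation and inference}\label{s3}

The sample versions of \eqref{e1} can have negative masses, and then no coupling exists. Certificates avoid this difficulty because they require only averages. Let $n_z$ be the size of arm $z$ and $\widehat\theta_{zd}$ the proportion of that arm with $D=d$. Let $m_{zd}$ be the number of complete records in cell $(z,d)$, and $\bar g_{zd}$ the average of $g$ over them. Empty proportions and averages are zero. For $\alpha\in(0,1)$, define
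\begin{align*}
\widehat{\ITT}(g)&=\sum_{z,d}(2z-1)\,\widehat\theta_{zd}\,\bar g_{zd},\\
\widehat r&=\sum_z\Big\{(n_z\vee1)^{-1/2}+\sum_d\widehat\theta_{zd}(m_{zd}\vee1)^{-1/2}\Big\},\qquad
\widehat\epsilon=170\{W+\log(12/\alpha)\}^{1/2}\,\widehat r.
\end{align*}
Say that $a\in[-1,1]$ is \emph{certified} if some certificate for $a$, with any multiplier $\lambda$, has $\widehat{\ITT}(g)\ge(\lambda+2)\widehat\epsilon$. Let $\widehat L$ be the supremum of the certified values, or $-1$ if there are none.

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1}--\ref{a5} hold and $\sigma_\eta>0$. For every $n$, with probability at least $1-\alpha$,
\[
0\le L-\widehat L\le\frac{2(\Lambda+2)\,\widehat\epsilon}{p_c\,\sigma_\eta}.
\]
\end{theorem}

Thus $\widehat L$ is a valid lower confidence limit however few compliers there are. It uses no estimate of $p_c$, $\eta_{\min}$ or $\Lambda$. Together with the corresponding upper limit, it covers $[L,U]$ with probability at least $1-2\alpha$.

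The constant 170 is not optimized and is too large for routine use. A practical alternative is the sample splitting of \citet{jls}: choose $a$ and a certificate $g$ on one part of the data, and test $\ITT(g)\le0$ on the rest. By Theorem \ref{t1}(ii), a valid test of this hypothesis is also a valid test of $\tau\le a$.

\section{Minimax rates}\label{s4}

Fix $\underline p\in(0,1/8]$. Let $\mathcal M(\cH,\eta,\kappa)$ be the class of laws that satisfy Assumptions \ref{a1}--\ref{a5} together with
\[
\min\{P(Z=0),\,P(Z=1),\,p_c,\,P(\Delta=1\mid Z,D),\,\sigma_\eta\}\ge\underline p,\qquad \eta-\eta_{\min}\ge\kappa.
\]
The \emph{slack} $\kappa$ is the margin by which the permitted violations exceed those that the observed law requires. Taking $\kappa=0$ adds no restriction. Let $R_n$ be the infimum of all $\rho$ for which some estimator is within $\rho$ of $L$ with probability at least $0.9$ under every law in the class.

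\begin{theorem}\label{t4}
Let $T\ge2$, $1\le t\le T$, $n\ge1$, $0\le\eta\le1/4$ and $0\le\kappa\le\min(\eta,1/16)$. The following statements hold with a constant $C$ that depends only on $\underline p$ and, for $\cH_k$, on $k$.
\begin{enumerate}
\item[(i)] For $\cH_{\rm death}$, we have $C^{-1}n^{-1/2}\le R_n\le Cn^{-1/2}$.
\item[(ii)] For $\cH_k$, $k\ge1$, put $N=T^{2k-1}$. For $\cH_{\rm all}$, put $N=2^T$. In both cases,
\[
\frac{\rho_n}{C(\log N)^6}\le R_n\le C\rho_n,\qquad\text{where}\quad
\rho_n=\min\Big\{1,\ \min\Big(N,\frac1\kappa\Big)\sqrt{\frac Nn}\Big\}.
\]
When $\kappa=0$, moreover,
\[
R_n\ge\frac1C\min\Big\{1,\ \frac{N^{3/2}}{n^{1/2}(\log N)^6}\Big\}.
\]
\end{enumerate}
The upper bounds are attained by $\widehat L$ with $\alpha=0.05$.
\end{theorem}

For $\kappa=0$ and $\epsilon<1/C$, accuracy $\epsilon$ therefore needs at least order $N^3\epsilon^{-2}(\log N)^{-12}$ observations, and order $N^3\epsilon^{-2}$ suffices. This gives Table \ref{tab}. With a fixed positive slack, order $N\epsilon^{-2}$ suffices. Permitting violations does not by itself bring this improvement, because the observed law may use up the whole allowance.

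The two factors in $\rho_n$ have different origins. Consider about $N$ histories, none of which contains another. Up to logarithms, the total mismatch between the arms on these histories can be estimated only to within $(N/n)^{1/2}$. A monotone coupling must find other partners for the mismatched individuals. Each new pairing displaces another person, and the displacement can pass through about $N$ further histories. At a fixed fraction of these steps, it forces a person with a high outcome into the survived stratum. The sampling error is thus multiplied by $N$. Under death, anyone who died before $t$ can be paired with anyone alive at $t$, so such a displacement always has a shortcut.

\begin{remark}
The lower bounds apply to confidence limits for $\tau$ itself. The value $\tau=L$ is compatible with the observed law. Hence a lower limit with 95\% coverage throughout the class is at most $L$ with probability at least $0.95$. If it is also at least $L-\rho$ with probability $0.95$ throughout the class, then $\rho\ge R_n$.
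\end{remark}

\begin{remark}\label{r4}
The same contrast holds for robustness. Under death, permitting a further share $\delta$ of violations lowers $L$ by at most $4\delta/\sigma_{\eta+\delta}$, by Theorem \ref{t1}(iii). Under employment, for large $T$ there are laws with $\sigma_\delta\ge1/4$ and $L(0)-L(\delta)\ge1/80$, where $\delta=O(T^{1-2k})$ for $\cH_k$ and $\delta=O(T^22^{-T})$ for $\cH_{\rm all}$.
\end{remark}

\section{Illustrations}\label{s5}

Table \ref{tab2} describes a hypothetical population of compliers with $T=2$, $t=1$, $\eta=0$ and a binary outcome. Among control survivors the success rate is $\mu_0=0.6$. Principal ignorability gives $\tau_{\rm PI}=0.422/0.8-0.6=-0.0725$, and trimming gives $[-0.230,0.103]$. In Theorem \ref{t2}, the term $u=2$ raises the lower bound to $(0.55-0.171)/0.6-0.6$. The sharp bounds are $[0.032,0.103]$. One further visit determines the sign of the effect, and it is opposite to the sign given by principal ignorability.

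\begin{table}[ht]
\centering
\caption{A hypothetical population of compliers}\label{tab2}
\begin{tabular}{lccc}
\toprule
Periods survived & 0 & 1 & 2\\
\midrule
Share under control & 0.40 & 0.05 & 0.55\\
Share under treatment & 0.20 & 0.23 & 0.57\\
Success rate under treatment & undefined & 0.10 & 0.70\\
\bottomrule
\end{tabular}
\end{table}

For employment, earlier periods matter too. Let $T=t=2$ and $\eta=0$. Suppose the control histories $\emptyset$ and $\{1,2\}$ each have probability $1/2$, as do the treated histories $\{2\}$ and $\{1,2\}$. Suppose that $Y(1)$ is a fair coin in each treated history. Trimming allows any value in $[0,1]$ for the mean of $Y(1)$ among survived compliers. The histories, however, have only one monotone coupling, and this mean is identified as $1/2$.

\citet{liu} analyze Job Corps with four annual employment indicators. Their estimates suggest recoding the first year, in which training lowers employment. For the fourth-year effect this coding has $W=6$ and $J\le8$, so Theorem \ref{t3} applies with $\Lambda\le11$. Finer codings use more of the monotonicity assumption. Theorem \ref{t4} shows that their worst-case cost grows like $T^3$, up to logarithms, even if nobody has more than one spell.

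\section{Discussion}\label{s6}

Repeated follow-up can do some of the work of principal ignorability. How much of this information can be extracted depends on whether the truncating event is absorbing. For death, the sharp bounds are stable and can be estimated at the root-$n$ rate uniformly in the length of follow-up. For employment, a uniform guarantee at a moderate sample size needs something more, such as a coarser history, slack in the monotonicity assumption, or a model for the histories.

Our results have several limitations. First, the rates are worst-case rates. They do not say that a particular data set is difficult, and we have not reanalyzed the Job Corps data. A gap of a power of $\log N$ also remains between the upper and lower bounds. Second, $\widehat L$ is designed to establish the rate, and we make no claim that it can be computed efficiently. Third, Assumption \ref{a4} treats a record as complete or missing. Theorems \ref{t1} and \ref{t2} use the observed data only through $P_0$ and $P_1$, but the rates under history-dependent dropout or with continuous covariates need a separate analysis.

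\appendix
\section{Proof of Theorem \ref{t1}}

Any law satisfying the assumptions induces a coupling in $\Pi(\eta)$. Conversely, take $\pi\in\Pi(\eta)$. Replace the joint law of the compliers' records by $\pi$ and keep the other compliance types unchanged. Draw $Z$ independently, and draw $\Delta$ from its original law given $(Z,D)$. All assumptions hold, the observed law is unchanged, and $\tau=\tau(\pi)$. The set $\Pi(\eta)$ is convex and weakly compact, and $\tau(\pi)$ is continuous on it. This proves (i). The definitions also give
\begin{equation}\label{e4}
G(a,\eta)\ge\sigma_\eta(L-a)\quad(a\le L),\qquad G(a,\eta)<0\quad(a>L).
\end{equation}

\begin{lemma}\label{l1}
For $|a|\le1$ and $\eta_{\min}\le\eta\le\eta'$, we have $G(a,\eta)-G(a,\eta')\le(J+3)(\eta'-\eta)$.
\end{lemma}

\begin{proof}
Couplings of rounded records are exactly the images of couplings of the original records. Rounding the outcomes to a grid therefore leaves $\eta_{\min}$ unchanged, and changes $G$ by at most twice the mesh. So we may assume that $P_0$ and $P_1$ have finite support. Since $y_d=s_dy_d$,
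\[
s_0s_1(y_1-y_0-a)=\{y_1-y_0-as_0\}-(1-s_0)y_1+(1-s_1)(y_0+as_0).
\]
The mean of the term in braces does not depend on the coupling, and we discard it.

Form a network in which the atoms of $P_0$ supply their masses and the atoms of $P_1$ demand theirs. Some arcs are \emph{marked}, and unspecified costs are zero.
\begin{enumerate}
\item Join a control atom to a treated atom directly if $s_0=s_1$. Mark the arc if $h_0\not\subseteq h_1$.
\item For each $h^*\in\mathcal J$, add a hub. It has arcs from the control atoms with $s_0=0$ and $h_0\subseteq h^*$. It has arcs of cost $-y_1$ to the treated atoms with $s_1=1$ and $h^*\subseteq h_1$.
\item Add a hub with arcs from all control atoms with $s_0=0$, and marked arcs of cost $-y_1$ to all treated atoms with $s_1=1$.
\item Add a hub with arcs of cost $y_0+a$ from all control atoms with $s_0=1$, and marked arcs to all treated atoms with $s_1=0$.
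\end{enumerate}
By the definition of $\mathcal J$, a coupling gives a flow of the same cost whose total on marked arcs is its violation probability. A flow splits into paths and gives a coupling of the same cost, whose violation probability is at most the marked total. Thus $G(a,\eta)$ is, up to the discarded constant, the least cost of a flow with marked total at most $\eta$.

Consider a simple cycle, whose arcs may be traversed in either direction. It visits each hub at most once, and every arc with a cost touches a hub. If both arcs used at a hub carry costs, they are traversed in opposite directions. Each of the first $J+1$ hubs therefore contributes at most 1 in absolute value, and the last at most 2. So a unit of flow around the cycle changes the cost by at most $J+3$. It changes the marked total by an integer.

Let $f'$ be an optimal flow for $\eta'$. We may assume that its marked total exceeds $\eta$. Let $f$ be feasible for $\eta$. By the flow decomposition theorem \citep[Chapter 3]{amo}, the circulation $f-f'$ equals $\sum_i\alpha_iC_i$, where $\alpha_i>0$ and each $C_i$ is a unit flow on a simple cycle whose signs agree with those of $f-f'$. Hence $f'+\sum_i\beta_iC_i$ is a nonnegative flow whenever $0\le\beta_i\le\alpha_i$. Using only cycles that decrease the marked total, choose the $\beta_i$ so that this total is exactly $\eta$. Each such cycle decreases it by at least one per unit, so $\sum_i\beta_i\le\eta'-\eta$. The cost rises by at most $(J+3)(\eta'-\eta)$.
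\end{proof}

For (iii), take $a=L(\eta)$, so that $G(a,\eta)=0$. If $\pi$ attains $L(\eta')$, then
\[
E_\pi(s_0s_1)\{L(\eta')-a\}\ge G(a,\eta')\ge-(J+3)(\eta'-\eta).
\]

For (ii), put $\Gamma_\lambda=s_0s_1(y_1-y_0-a)+\lambda1(h_0\not\subseteq h_1)$. Any certificate has $\psi(h_1,y_1)\le A_{s_0}(h_1)+s_0y_1$ and $\phi(h_0,y_0)\ge B_{s_1}(h_0)+s_1(y_0+as_0)$. By \eqref{e2},
\begin{equation}\label{e5}
\psi(h_1,y_1)-\phi(h_0,y_0)\le\Gamma_\lambda.
\end{equation}
With \eqref{e1}, this gives $\ITT(g)=p_c(P_1\psi-P_0\phi-\lambda\eta)\le p_cG(a,\eta)$.

For the reverse inequality, note that $G(a,\cdot)$ is convex and nonincreasing on $[\eta_{\min},\infty)$, and its range has length at most 2. Let $-\lambda$ be its right derivative at $\eta$. Lemma \ref{l1} and convexity give $0\le\lambda\le\Lambda$. A coupling with violation probability $v$ has $E_\pi\Gamma_\lambda\ge G(a,v)+\lambda v\ge G(a,\eta)+\lambda\eta$.

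Kantorovich duality for a continuous cost on compact metric spaces \citep[Theorem 5.10]{vil} states that $\min_\pi E_\pi\Gamma_\lambda$ is the supremum of $P_1\psi-P_0\phi$ over continuous pairs satisfying \eqref{e5}. It remains to turn such a pair into a certificate without lowering $P_1\psi-P_0\phi$.

Add a common constant so that $\min\phi=0$. Since $-2\le\Gamma_\lambda\le\lambda+2$, we have $\psi\le\lambda+2$. Replacing $\psi$ by $\max(\psi,-2)$ and then $\phi$ by $\min(\phi,\lambda+4)$ preserves \eqref{e5}. For $j=0,1$, define
\[
A_j'(h)=\sup_y\{\psi(h,y)-jy\},\qquad B_j'(h)=\inf_y[\phi(h,y)-j\{y+as(h)\}].
\]
These functions satisfy \eqref{e2}, and $-2\le B_j'\le\lambda+5$. Next put
\begin{align*}
A_j(h_1)&=\min_{h_0:s(h_0)=j}\{B'_{s(h_1)}(h_0)+\lambda1(h_0\not\subseteq h_1)\},\\
B_j(h_0)&=\max_{h_1:s(h_1)=j}\{A_{s(h_0)}(h_1)-\lambda1(h_0\not\subseteq h_1)\}.
\end{align*}
They satisfy \eqref{e2}, have the required monotonicity, and are bounded by $2\lambda+5$. Also $A_j\ge A_j'$ and $B_j\le B_j'$. The functions \eqref{e3} built from them are therefore at least $\psi$ and at most $\phi$, respectively. Together with \eqref{e4}, this proves (ii). \qed

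\section{Proof of Theorem \ref{t2}}

Call a measure $Q\le P_1$ admissible if it has mass $q_0$, is concentrated on $\{|H|\ge t\}$, and satisfies
\begin{equation}\label{e6}
Q(|H|\ge u)\ge P_0(|H|\ge u)\qquad(u\ge t).
\end{equation}
In a monotone coupling, the part of $P_1$ paired with the control survivors is admissible. Conversely, \eqref{e6} allows an admissible $Q$ to be paired monotonically with the control survivors, by matching quantiles of $|H|$. For $u\le t$, Assumption \ref{a5} gives
\[
(P_1-Q)(|H|\ge u)=P_1(|H|\ge u)-q_0\ge P_0(u\le|H|<t).
\]
So the remainders can also be paired monotonically. Hence $q_0(L+\mu_0)$ is the minimum of $\int_0^1Q(Y>y)\,dy$ over admissible $Q$.

For $t\le u\le T+1$, every admissible $Q$ satisfies
\begin{equation}\label{e7}
Q(Y>y)\ge P_0(|H|\ge u)-P_1(|H|\ge u,Y\le y).
\end{equation}
Let $Q$ be a minimizer and fix $y$. We show that some $u$ gives equality. If $Q(Y>y)=0$, take $u=T+1$. If $(P_1-Q)(|H|\ge t,Y\le y)=0$, take $u=t$.

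Otherwise, let $j$ be the smallest value with $Q(|H|=j,Y>y)>0$. Let $i\ge t$ be the largest value with $(P_1-Q)(|H|=i,Y\le y)>0$. Exchanging a small mass of the first kind for an equal mass of the second strictly lowers the objective, so it must violate \eqref{e6}. Thus $i<j$, and \eqref{e6} is an equality for some $u$ with $i<u\le j$. All the mass of $Q$ on $\{Y>y\}$ has $|H|\ge u$, and $Q=P_1$ on $\{|H|\ge u,Y\le y\}$. This gives equality in \eqref{e7}.

Integrating over $y$ proves the formula for $L$. Applying it to $1-Y$ gives $U$, because the atoms of $Y$ do not affect the integral. \qed

\section{Proof of Theorem \ref{t3}}

Let $\mathcal A$ be the class of functions from $\cH$ to $[-1,1]$ that are nonincreasing on each of $\{s=0\}$ and $\{s=1\}$. Within a cell $(z,d)$, the normalized certificate $g/(3\lambda+6)$ takes values in $[-1,2]$ and has the form
\[
f(h,y)=A(h)+\chi\{A'(h)-A(h)+by\},\qquad A,A'\in\mathcal A,\quad 0\le b\le1.
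\]
Here $\chi(x)=\min(x,0)$ if $d=1$, and $\chi(x)=\max(x,0)$ if $d=0$.

Take $m$ fixed records and independent random signs $\varepsilon_i$. Partition $\cH$ into at most $2W$ chains on which $s$ is constant, and sort the $m_j$ records in chain $j$. By summation by parts, the contribution of this chain to $|\sum_i\varepsilon_iA(h_i)|$ is at most three times the largest absolute partial sum of its signs. By Doob's inequality, that maximum has mean at most $2m_j^{1/2}$. Therefore
\[
E\sup_{A\in\mathcal A}\Big|\sum_i\varepsilon_iA(h_i)\Big|\le6(2Wm)^{1/2}.
\]

We use three standard inequalities \citep[Chapters 6 and 11]{blm}. By contraction, composing with the 1-Lipschitz map $\chi$ does not increase the expected supremum of a signed sum. Hence
\[
E\sup_f\sum_i\varepsilon_if(h_i,y_i)\le18(2Wm)^{1/2}+m^{1/2}\le27(Wm)^{1/2}.
\]
By symmetrization, each one-sided supremum of the error of an average of $m$ independent, identically distributed records has mean at most $54(W/m)^{1/2}$. By the bounded differences inequality, it exceeds its mean by more than $3\{x/(2m)\}^{1/2}$ with probability at most $e^{-x}$.

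Take $x=\log(12/\alpha)$. Given all the $(Z_i,D_i,\Delta_i)$, the complete records in a cell are independent draws from the law of $V$ in that cell, by Assumption \ref{a4}. Apply the preceding bound to four cells and two signs. Also apply Hoeffding's inequality to $\widehat\theta_{z1}$, with deviation $\{x/(2n_z)\}^{1/2}$, for two arms and two signs. All twelve bounds hold with probability at least $1-\alpha$.

The error in arm $z$ is the $\widehat\theta_{zd}$-weighted sum of the cell errors, plus the error of $\widehat\theta_{z1}$ times a difference of two cell means. After normalization, that difference is at most 3, and an empty cell or arm has error at most 2. So, simultaneously for all $a$ and all certificates,
\[
|\widehat{\ITT}(g)-\ITT(g)|\le3(\lambda+2)(54W^{1/2}+3x^{1/2})\,\widehat r\le(\lambda+2)\,\widehat\epsilon.
\]

On this event, a certified $a$ has a certificate with $\ITT(g)\ge0$, so $a\le L$. Conversely, suppose that $-1\le a<L-2(\Lambda+2)\widehat\epsilon/(p_c\sigma_\eta)$. Theorem \ref{t1}(ii) and \eqref{e4} give a certificate with $\lambda\le\Lambda$ and $\ITT(g)>2(\Lambda+2)\widehat\epsilon$. Hence $a$ is certified. \qed

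\section{Proof of Theorem \ref{t4}}

Constants denoted by $C$ may change from line to line.

\subsection{Upper bounds}

If $X$ is binomial with parameters $m$ and $p$, then $E(X\vee1)^{-1}\le2/\{(m+1)p\}$. Applying this to the complete-record counts and to the arm sizes gives $E\widehat r\le Cn^{-1/2}$. By Markov's inequality and Theorem \ref{t3} with $\alpha=0.05$, with probability at least $0.9$,
\[
|\widehat L-L|\le C\min\big\{1,\ \min(J+3,1/\kappa)(W/n)^{1/2}\big\}.
\]
For death, $W=J=1$. For $\cH_{\rm all}$, both numbers are at most $2^T$.

For $\cH_k$, fixing the number of intervals and all endpoints but the last gives a chain. So $W\le CT^{2k-1}$. Given $h_0\subseteq h_1$ with $t\in h_1\setminus h_0$, let $h^*$ be the union of the maximal intervals of $h_1\setminus\{t\}$ that meet $h_0$. It has at most $k$ intervals. At most $k-1$ of the maximal intervals of $h_1\setminus\{t\}$ are not adjacent to $t$. So if $h^*$ has $k$ intervals, one endpoint is $t-1$ or $t+1$. In every case $h^*$ has at most $2k-1$ free endpoints, and $J\le CT^{2k-1}$.

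\subsection{Ladders}

For $\ell\ge2$, let $I=\{r:1\le r<\ell,\ r\equiv1\bmod 10\}$, so that $|I|\ge\ell/20$. An \emph{$(\ell,M)$-ladder} consists of nonempty sets $w_1,\dots,w_{\ell-1}$ and $e_1,\dots,e_{2M}$, none containing $t$, with the following properties. Here $w_0=\emptyset$.
\begin{enumerate}
\item[(a)] The family $\cH$ contains $\emptyset$, $\{t\}$, $\{1,\dots,T\}$, and all the sets $e_j$, $w_i$, $w_i\cup\{t\}$ and $w_{i-1}\cup w_i\cup\{t\}$.
\item[(b)] If $1\le j<i<\ell$ and $I$ meets $[j,i]$, then $w_i\not\subseteq w_{j-1}\cup w_j$.
\item[(c)] No $e_j$ contains another $e_i$, or any $w_i$ with $i\ge1$. Every $e_j$ has an element outside $\bigcup_iw_i$.
\end{enumerate}
Shortening the sequence of $w_i$ gives a ladder for every smaller $\ell\ge2$.

Given a ladder, define control histories $x_i$ and treated histories $x_i'$ as follows. Put $x_0=\emptyset$, $x_0'=\{t\}$ and $x_\ell=x_\ell'=\{1,\dots,T\}$. For $0<i<\ell$, put
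\[
x_i'=w_{i-1}\cup w_i\cup\{t\},\qquad
x_i=\begin{cases}w_i\cup\{t\},&i\in I,\\ w_i,&i\notin I.\end{cases}
\]
Let $\omega=1/(4\ell)$. For $b\in[-1/8,1/4]$ and $\theta\in[-1,1]^M$, assign the masses
\begin{center}
\begin{tabular}{cccccc}
\toprule
& $i=0$ & $0<i<\ell$ & $i=\ell$ & $e_{2j-1}$ & $e_{2j}$\\
\midrule
$P_0$ (on $x_i$ and $e_j$) & $\frac14+\omega-b$ & $\omega$ & $\frac14+b$ & $\frac1{8M}$ & $\frac1{8M}$\\[4pt]
$P_1$ (on $x_i'$ and $e_j$) & $\frac14$ & $\omega$ & $\frac14+\omega$ & $\frac{1+\theta_j}{8M}$ & $\frac{1-\theta_j}{8M}$\\
\bottomrule
\end{tabular}
\end{center}
Set $Y(1)=1$ at $x_r'$ for $r\in I$, and set all other outcomes to zero. We regard the atoms as labelled. This loses nothing if some coincide, since any coupling can be split among the labels. Write $F=\sum_j|\theta_j|/(8M)\le1/8$.

\begin{lemma}\label{l2}
Let $0\le\eta'\le1/4$ and $F+b-\eta'\le\omega$. Then $\Pi(\eta')$ is nonempty. If also $\sigma_{\eta'}>0$, then $L(\eta')=0$ when $F+b\le\eta'$, and $L(\eta')\ge|I|(F+b-\eta')$ otherwise.
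\end{lemma}

\begin{proof}
Put $\zeta=(F+b-\eta')_+\le\omega$. Pair each $e_j$ with itself as far as possible. Pair the treated surplus on these histories, of mass $F$, with $x_0$. Pair the control surplus, also of mass $F$, with $x_\ell'$. Put mass $\omega-\zeta$ on $(x_{i-1},x_i')$ for $1\le i\le\ell$, and mass $\zeta$ on $(x_i,x_i')$ for $0<i<\ell$. All these pairs are monotone. The remaining masses are
\[
x_0:\ \tfrac14-\min(F+b,\eta'),\qquad x_\ell:\ \tfrac14+b,\qquad x_0':\ \tfrac14,\qquad x_\ell':\ \tfrac14-F+\zeta,
\]
and they are nonnegative. Pair $x_0$ with $x_0'$ as far as possible and complete the coupling. The only violating pair is $(x_\ell,x_0')$, and its mass is at most $\eta'$.

If $\zeta=0$, each $x_r'$ with $r\in I$ is paired with $x_{r-1}$, which does not contain $t$. So $\tau(\pi)=0$. Since $Y(0)=0$, no coupling gives a smaller value.

For the other case, define
\[
\phi(x_i)=\#\{r\in I:r>i\},\qquad \psi(x_j')=\#\{r\in I:r\ge j\},
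\]
and $\phi(e_j)=\psi(e_j)=|I|\,1\{P_1(e_j)>P_0(e_j)\}$. We claim that every pair of atoms satisfies
\begin{equation}\label{e8}
\psi-\phi\le s_0s_1y_1+|I|\,1(h_0\not\subseteq h_1).
\end{equation}
This is clear for violating pairs. Suppose that $x_i\subseteq x_j'$. If $i<j$, then $\psi-\phi\le0$. If $i=j$, both sides equal $1(i\in I)$. If $i>j$, then $j\ge1$ because the $w_i$ are nonempty, and $i<\ell$ by (c). Property (b) then gives $\psi-\phi=|I\cap[j,i]|=0$. By (c), the only other monotone pairs are $(e_j,e_j)$, $(x_0,e_j)$ and $(e_j,x_\ell')$. For these $\psi-\phi\le0$, since $\phi(x_0)=|I|$ and $\psi(x_\ell')=0$. This proves \eqref{e8}. Moreover,
\[
P_1\psi-P_0\phi=\tfrac14|I|-(\tfrac14+\omega-b)|I|+\omega|I|+F|I|=|I|(F+b).
\]
Integrating \eqref{e8} shows that the numerator of $\tau(\pi)$ is at least $|I|(F+b-\eta')$. Its denominator is at most one.
\end{proof}

\subsection{A lower bound from a ladder}

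We hide the value of $F$ by matching moments of two priors. This method is due to \citet{lns} and \citet{cl}; see \citet{jhw} for the $L_1$ distance. Lemma \ref{l2} then amplifies the hidden difference.

\begin{lemma}\label{l3}
There are absolute constants $M_0$ and $C$ with the following property. Let $\eta$ and $\kappa$ be as in Theorem \ref{t4}. If $\cH$ has an $(\ell,M)$-ladder with $M\ge M_0$ and $8\kappa\ell\le1$, then
\[
R_n\ge C^{-1}\min\big[1,\ \ell(\log M)^{-2}\min\{1,(M/n)^{1/2}\}\big].
\]
\end{lemma}

\begin{proof}
\emph{The priors.} Let $K=\lceil\log_8(10M)\rceil$, and let $X$ be binomial with parameters $2K$ and $1/2$. Consider the two laws of $(X-K)/K$ given the parity of $X$. Their moments of order below $2K$ agree, because the $2K$th difference of a polynomial of lower degree vanishes. The second difference of $j\mapsto|j-K|$ is 2 at one point and zero elsewhere, so
\[
\Big|\sum_j(-1)^j\binom{2K}j|j-K|\Big|=2\binom{2K-2}{K-1}.
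\]
The mean absolute values of the two laws therefore differ by
\[
\gamma=\frac{1}{4^{K-1}K}\binom{2K-2}{K-1}\ge\frac1{2K^2}.
\]
Label the laws $\nu_0$ and $\nu_1$, with $\nu_1$ having the larger mean absolute value. Put
\[
\delta=\min\{1,\ (M/n)^{1/2},\ 4\omega/\gamma\}.
\]
Under prior $i$, draw the $\theta_j/\delta$ independently from $\nu_i$. Let $F_i$ be the prior mean of $F$. Then $\Theta:=F_1-F_0=\delta\gamma/8\le\omega/2$. Under both priors take $b=\eta-F_0-\Theta/4$, which lies in $[\eta-1/8,1/4]$. Let everyone be a complier, let $Z$ be a fair coin, and let no record be missing.

\emph{Separation.} Call $\theta$ typical for prior $i$ if $|F-F_i|\le\Theta/4$. The variance of $F$ is at most $\delta^2/(256M)$. By Chebyshev's inequality, atypical values have probability at most $4/(M\gamma^2)$, which is at most $0.1$ for $M\ge M_0$.

For typical $\theta$, the quantity $F+b-\eta$ is nonpositive under prior 0 and lies in $[\Theta/2,\Theta]$ under prior 1. Since $\Theta+\kappa\le\omega$, Lemma \ref{l2} with $\eta'=\eta-\kappa$ gives $\eta_{\min}\le\eta-\kappa$. Also $\sigma_\eta\ge1/4+b-\eta\ge1/8$. So typical values give observed laws that arise from $\mathcal M(\cH,\eta,\kappa)$. By Lemma \ref{l2} with $\eta'=\eta$, they have $L=0$ under prior 0. Under prior 1 they have
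\begin{equation}\label{e9}
L\ge|I|\Theta/2\ge\tfrac1{320}\min\{1,\ \ell\gamma,\ \ell\gamma(M/n)^{1/2}\}.
\end{equation}

\emph{Indistinguishability.} Condition on all the data except, for each treated individual with history in a pair $\{e_{2j-1},e_{2j}\}$, which of the two it is. The law of the conditioning information does not depend on $\theta$. The number $m_j$ of such individuals in pair $j$ is binomial with parameters $n$ and $1/(8M)$. Given $\theta$, what remains in pair $j$ is $m_j$ independent signs $\varepsilon_v$ with mean $\theta_j$. Under either prior, their density relative to uniform signs is
\[
\sum_{B\subseteq\{1,\dots,m_j\}}E(\theta_j^{|B|})\prod_{v\in B}\varepsilon_v.
\]
The terms with $|B|<2K$ agree under the two priors. By orthogonality and the Cauchy--Schwarz inequality, the total variation distance in pair $j$ is at most $\{\sum_{i\ge2K}\binom{m_j}i\delta^{2i}\}^{1/2}$. Now
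\[
E\binom{m_j}i\delta^{2i}\le\frac1{i!}\Big(\frac{n\delta^2}{8M}\Big)^i\le\frac{8^{-i}}{i!},
\]
so this distance has mean at most $8^{-K}$. The pairs are conditionally independent. The two mixture laws of the data are therefore within $M8^{-K}\le0.1$ in total variation.

Suppose that $R_n$ were less than half the right-hand side of \eqref{e9}. Thresholding an estimator would then give a test between the mixtures with each error at most $0.1+0.1$. But the two errors must sum to at least $0.9$. This proves the lemma.
\end{proof}

\subsection{Ladders in unrestricted histories}

Let $T$ be large, and let $p$ be the largest integer with $p+2\lceil\log_2p\rceil+2\le T$. Then $2^p\ge2^T/(CT^2)$. Among the periods other than $t$, reserve $p$ counter periods, $2\lceil\log_2p\rceil$ tag periods and one flag period.

Take $\ell=2^p$. For $1\le i<\ell$, the set $w_i$ displays the $p$ binary digits of $i$ on the counter periods. Let $v(i)$ be the length of the final run of equal digits. On the tag periods, $w_i$ displays the binary digits of $v(i)-1$ followed by their complements. Tags are nonempty, and no tag contains a different one.

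To check (b), suppose that $w_i\subseteq w_{j-1}\cup w_j$. If $j$ is odd, the ones of $j-1$ are among those of $j$, so $i\le j$. If $j$ is even and ends in exactly $v$ zeros, then $j-1$ ends in exactly $v$ ones. Their tags agree, which forces $v(i)=v$. The counter gives $i\le j+2^v-1$. If $i\ge j$, then $i$ agrees with $j$ outside the last $v$ digits, so the digit preceding these is 1. A final run of length exactly $v$ must then consist of zeros, and $i=j$. Thus $i\le j$ in every case.

Let the $e_j$ be the sets that consist of the flag period and $\lfloor p/2\rfloor$ counter periods, omitting one if their number is odd. They satisfy (c), and (a) is automatic. Since $\binom p{\lfloor p/2\rfloor}\ge2^p/(p+1)$, we obtain
\begin{equation}\label{e10}
\ell\ge2^T/(CT^2),\qquad M\ge2^T/(CT^3).
\end{equation}

\subsection{Ladders in histories with at most $k$ spells}

Let $T$ be large. Reversing time if necessary, assume that $T-t\ge(T-1)/2$. Put $p=2k-1$ and $m=\lfloor(T-1)/(12k)\rfloor$. For $\xi\in\{1,\dots,m\}^p$, define the set of periods
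\[
w(\xi)=[t+1,t+\xi_1]\cup\bigcup_{i=1}^{k-1}[t+3im-\xi_{2i},\ t+3im+\xi_{2i+1}].
\]
Inclusion of these sets is the coordinatewise order, and $w(\xi)\cup w(\xi')=w(\xi\vee\xi')$. Adding $t$ only extends the first spell. So any sequence of these sets meets the requirements in (a).

Let $m'=\lfloor(m-1)/(10p)\rfloor$. Traverse $\{0,\dots,m'\}^p$ by unit steps, visiting each point once and never decreasing the last coordinate. Such a path is obtained inductively by sweeping successive layers in alternate directions. Multiply the path by 10 and fill in unit steps. Number the resulting points $u^{(-4)},u^{(-3)},\dots,u^{(\ell-1)}$. The indices in $I$ are then the midpoints of the segments of length 10. Put
\[
\xi(u)=\Big(1+u_1,\ \dots,\ 1+u_{p-1},\ 1+10(p-1)m'+u_p-\sum_{a<p}u_a\Big)\in\{1,\dots,m\}^p.
\]
Write $\xi^{(i)}=\xi(u^{(i)})$, and let $w_i=w(\xi^{(i)})$ for $i\ge1$. The coordinate sum of $\xi(u)$ is $u_p$ plus a constant. Each step raises one coordinate of $\xi$ by one and lowers at most one other by one.

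To check (b), suppose that $j<i$ and $w_i\subseteq w_{j-1}\cup w_j$. Then $\xi^{(i)}\le\xi^{(j-1)}\vee\xi^{(j)}$. The right-hand side exceeds $\xi^{(j)}$ by at most one unit vector, and the coordinate sum of $\xi^{(i)}$ is at least that of $\xi^{(j)}$. So $\xi^{(i)}-\xi^{(j)}$ is a unit vector or a difference of two unit vectors. Hence $\|u^{(i)}-u^{(j)}\|_\infty\le1$. There are two cases.
\begin{enumerate}
\item Both points are within one step of $(10\mathbb Z)^p$. They are then within one step of the same lattice point, which the path visits once. So $[j,i]$ contains no index of $I$.
\item One point is at least two steps from both ends of its segment. Every path point has at most one coordinate not divisible by 10, so the other point is its neighbour on that segment, and $i=j+1$. If $I$ contained $j$ or $j+1$, the points with indices $j-1$, $j$ and $j+1$ would lie on one segment. Some coordinate of $\xi$ strictly increases along a segment, which contradicts $\xi^{(j+1)}\le\xi^{(j-1)}\vee\xi^{(j)}$.
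\end{enumerate}
This proves (b). Finally, for $\xi\in\{1,\dots,m\}^{2k}$, put
\[
e(\xi)=\bigcup_{i=1}^k[t+3(k+i-1)m-\xi_{2i-1},\ t+3(k+i-1)m+\xi_{2i}].
\]
These sets belong to $\cH_k$ and are disjoint from all the $w_i$. Some value of the coordinate sum is shared by at least $m^{2k-1}/(2k)$ vectors. An even number of the corresponding sets, omitting at most one, satisfies (c). We obtain
\begin{equation}\label{e11}
\ell\ge T^{2k-1}/C,\qquad M\ge T^{2k-1}/C.
\end{equation}

\subsection{Completion}

In each family, let everyone be a complier with a complete record and history $\{1,\dots,T\}$ under both treatments. Let $Z$ be a fair coin and $Y(0)=0$. Let $Y(1)$ be Bernoulli with mean $1/2$ or $1/2+1/(10n^{1/2})$. Then $L$ is this mean, and the two laws of the data are within $1/5$ in total variation. Hence $R_n\ge1/(20n^{1/2})$. This proves the lower bound in (i), and those in (ii) when $T$ is bounded.

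For large $T$, shorten the ladder in \eqref{e10} or \eqref{e11} to length at most $\lfloor1/(8\kappa)\rfloor$, which is at least 2. In both families,
\[
\ell\ge\frac{\min(N,1/\kappa)}{C(\log N)^2},\qquad \frac N{C(\log N)^3}\le M\le CN.
\]
Lemma \ref{l3} gives
\[
R_n\ge\frac1C\min\Big[1,\ \frac{\min(N,1/\kappa)}{(\log N)^6}\min\{1,(N/n)^{1/2}\}\Big].
\]
The first lower bound in (ii) follows because $\min(N,1/\kappa)\ge1$. The second follows because $N/(\log N)^6$ is bounded below. \qed

For Remark \ref{r4}, use the unshortened ladders with $\theta=0$ and $b=\omega$. Then $\sigma_\omega\ge1/4$, and Lemma \ref{l2} gives $L(0)\ge|I|\omega\ge1/80$ and $L(\omega)=0$.

\end{document}
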